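\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\Lset}{\mathcal{L}}
\newcommand{\Lbl}{\boldsymbol{\ell}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remk}{Remark}
\newtheorem{defin}{Definition}
\newtheorem{corol}{Corollary}

\begin{document}
\title{Optimal R\'enyi Entropy Guarantees for Active Learning with a Query Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Active learning spends a limited budget of label queries in order to classify a larger collection of items. For a general Bayesian model with $N$ items, $q$ classes and $M$ queries, Jamali, Tulino, Llorca and Erkip bounded the probability that the optimal policy recovers all labels in terms of the R\'enyi entropy of the posterior. Their lower bound certifies a gain over unsupervised classification that is at most linear in $M$. We determine the best possible lower bound for every order $\alpha>1$ and all values of $N$, $M$ and the entropy, up to a factor depending only on $\alpha$ and $q$. The improvement can be exponential in $M$, and we obtain the exact worst-case exponent for every $\alpha>0$. The main tool is an extremal theorem showing that Hamming balls are the hardest sets to resolve by adaptive queries.
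\end{abstract}

\section{Introduction}

When labels are expensive, a learner needs to know how much accuracy a given number of queries will buy. Jamali, Tulino, Llorca and Erkip \cite{JTLE} posed this question for an arbitrary posterior on the labels of $N$ items. They described the optimal policy by dynamic programming and bounded its probability $P_c$ of recovering all labels through R\'enyi entropies $H_\alpha$ of orders $\alpha>1$. Their upper bound grows exponentially with the budget $M$. Their lower bound \cite[Thm.~3]{JTLE} is an estimate of the sum of the $\gamma$ largest posterior probabilities. Here $\gamma=M+1$ in general, and $\gamma=q!(M-q+2)$ for posteriors invariant under permutations of the $q$ labels when $M\ge q-1$. On a uniform posterior of entropy $H$ it therefore gives at most $\gamma e^{-H}$.

Other work on this gap is of two kinds: (i) entropy inequalities, and (ii) extremal results on the label patterns that $M$ queries can reveal. Of the first kind are the sharp relations between entropy and the error of MAP or list decoding \cite{SV,Sakai}, which do not involve a choice of queries. The Loomis--Whitney and Finner inequalities \cite{LW,Finner} do apply, and give $P_c\ge e^{-(1-M/N)H_{N/M}}$ (Remark~\ref{rem:finner}). Of the second kind are the theorems of Bondy \cite{Bondy}, Sauer and Shelah \cite{Sauer,Shelah}, and the trace estimates of \cite{BR,AMS}. All of these concern items chosen in one batch. The adaptive pattern count for two classes was studied by Bhaskar \cite{Bhaskar}, who bounded it from above by means of the Littlestone dimension.

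In this paper we find the optimal lower bound. Put $B_k(n,d)=\sum_{i=0}^{d}\binom ni k^{n-i}$. For $\alpha>1$, we show that the smallest value of $P_c$ among posteriors with $H_\alpha=H$ is
\begin{equation}\label{eq:intro}
\Theta\Bigg(q^{M-N}+e^{-(1-1/\alpha)H}\min_{1\le k<q,\ 0\le d\le N}\frac{B_k(M,d)}{\min\{e^H,B_k(N,d)\}^{1/\alpha}}\Bigg),
\end{equation}
with constants depending only on $\alpha$ and $q$. We also obtain the exact exponent of this quantity for all $\alpha>0$, and a bound in terms of the ordered posteriors that contains the lower bound of \cite[Thm.~4]{JTLE}.

\section{Bayesian Classification Setup}

We use the model of \cite{JTLE}. There are $N\ge1$ items with labels in $\Lset=\{0,\dots,q-1\}$, $q\ge2$, and a budget $0\le M\le N$. An observation $\mathbf e$ is fixed. The posterior $f(\Lbl)=f(\Lbl|\mathbf e)$ may be any distribution on $\Lset^N$. We list the configurations as $\Lbl_{(1)},\Lbl_{(2)},\dots$ so that the numbers $f_i=f(\Lbl_{(i)})$ are nonincreasing. Logarithms are natural.

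A policy $\pi$ with budget $m$ queries $m$ distinct items, each chosen in view of the earlier answers. Let $\pi(\Lbl)\in\Lset^m$ be the sequence of answers when the true configuration is $\Lbl$. For $p:\Lset^n\to[0,\infty)$ and $0\le m\le n$, let
\begin{equation}\label{eq:V}
V_m(p)=\max_\pi\sum_{\mathbf s\in\Lset^m}\ \max_{\Lbl:\,\pi(\Lbl)=\mathbf s}p(\Lbl).
\end{equation}
The optimal policy, followed by the MAP classifier, succeeds with probability $P_c=V_M(f)$. This is $P_c^{\mathrm{opt,ssp}}(\mathbf e)$ in \cite{JTLE}. The functional $V_m$ is monotone, positively homogeneous and subadditive. Guessing the unqueried labels at random gives $P_c\ge q^{M-N}$, with equality for the uniform posterior on $\Lset^N$.

\section{Scanning Active Learning Policies}

We begin with posteriors that are uniform on a set.

\begin{defin}
For $S\subseteq\Lset^n$, let $T_m(S)=V_m(\mathbf 1_S)=\max_\pi|\pi(S)|$. For $0\le K\le q^N$, let
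\[
\tau(K)=\tau_{N,M}(K)=\min\{T_M(S):S\subseteq\Lset^N,\ |S|=K\}.
\]
\end{defin}

The function $\tau$ is nondecreasing. Since $f\ge f_K$ on a set of size $K$,
\begin{equation}\label{eq:level}
P_c\ge\tau(K)f_K\qquad(1\le K\le q^N).
\end{equation}

A \emph{scanning policy} visits the items in a fixed order and decides whether to skip or query each one. Write $S_a=\{v:(a,v)\in S\}$ for $a\in\Lset$. Skipping or querying the first item gives
\begin{equation}\label{eq:split}
T_m(S)\ge\max\Big\{\max_aT_m(S_a),\ \sum_aT_{m-1}(S_a)\Big\}\qquad(1\le m<n).
\end{equation}
The boundary values are $T_0(S)=\min\{|S|,1\}$ and $T_n(S)=|S|$. The lower bounds in the next theorem use only these relations, so scanning policies achieve them.

Two families of sets will be extremal. The \emph{ball} $\mathcal B_k(n,d)$ consists of the words in $\{0,\dots,k\}^n$ in which the symbol $k$ occurs at most $d$ times. It has $B_k(n,d)$ elements. The \emph{simplicial order} lists $\{0,1\}^n$ by increasing number of ones. Of two words with equally many ones, the earlier is the one with a $1$ at the first position where they differ. Let $I_n(K)$ consist of the first $K$ words.

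\begin{theo}\label{th:sets}
Let $1\le k<q$ and $0\le d\le N$.

(a) $\tau(B_k(N,d))=B_k(M,d)$.

(b) For every $K\le2^N$, $\tau(K)$ is the number of words of $I_N(K)$ that vanish after position $M$.

(c) There is $c_q\in(0,1]$, depending only on $q$, such that for $B_k(N,d)\le K\le q^N$,
\[
\tau(K)\ge c_q\min\Big\{K\,\frac{B_k(M,d)}{B_k(N,d)},\ B_k(M,d+1)\Big\}.
\]
\end{theo}
\begin{IEEEproof}
See Appendix~\ref{app:sets}.
\end{IEEEproof}

\begin{remk}
The same sets minimize the deletion shadow of a family of words. This was shown for two symbols by Danh and Daykin \cite{DD} and Ahlswede and Cai \cite{AC}, and for the balls $\mathcal B_k(n,d)$ by Randall Shaw \cite{RS}. The shadow keeps every subsequence of length $n-1$ of every word, whereas a policy extracts one sequence from each word, so those statements do not bound $T_M$ from below. Our inductions for (a) and (b) are nevertheless close to theirs. In particular, \cite{RS} also interpolates between balls and compares the largest section with the sum over sections. Hamming balls are also extremal in the adaptive control problem of Lichtenstein, Linial and Saks \cite{LLS}. Interpolation alone can fall short of (c) by an unbounded factor, and (c) needs a further argument.
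\end{remk}

\begin{remk}
Adaptivity is necessary in Theorem~\ref{th:sets}. Fix an integer $r\ge2$ and let $M=N/2$. Alon, Moshkovitz and Solomon \cite{AMS} give sets of $N^r$ binary words on which every batch of $M$ items shows at most $N^{\nu+o(1)}$ patterns, where $\nu=(r+1-\log_2\frac32)/(2-\log_2\frac32)<r$. Part (c) gives $\tau(N^r)=\Omega(N^r)$.
\end{remk}

\section{Information-Theoretic Bounds}

\subsection{The Worst-Case Cost-Performance Tradeoff}

\begin{defin}
For $0<\alpha<\infty$, the R\'enyi entropy of the posterior is $H_\alpha=\frac1{1-\alpha}\log\sum_if_i^\alpha$, with $H_1$ the Shannon entropy. Put $\beta=\max\{0,1-1/\alpha\}$ and
\begin{equation}\label{eq:Psi}
\Psi_\alpha(H)=e^{-\beta H}\min_{1\le k<q,\ 0\le d\le N}\frac{B_k(M,d)}{\min\{e^H,B_k(N,d)\}^{1-\beta}}.
\end{equation}
\end{defin}

The following two theorems are our main result. Together with $P_c\ge q^{M-N}$, they prove \eqref{eq:intro}.

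\begin{theo}\label{th:lower}
Let $f$ be any posterior with $H_\alpha\le H$. If $\alpha>1$, then for every integer $1\le X\le q^N$,
\begin{equation}\label{eq:explicit}
P_c^\alpha\ge\frac{e^{(1-\alpha)H}-(X+1)^{1-\alpha}\,\mathbf 1\{X<q^N\}}{\sum_{K=1}^X\tau(K)^{-\alpha}},
\end{equation}
and
\begin{equation}\label{eq:main}
P_c\ge c(\alpha,q)\,\Psi_\alpha(H),
\end{equation}
where $c(\alpha,q)>0$ depends only on $\alpha$ and $q$. If $0<\alpha\le1$, then $P_c\ge c_q\Psi_\alpha(H)/[e(H+1)(H+2)]$.
\end{theo}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{theo}\label{th:upper}
For every $\alpha>0$ and $0\le H\le N\log q$, there is a posterior with $H_\alpha=H$ and
\[
P_c\le2\Psi_\alpha(H)+q^{M-N}.
\]
If $H\ge\log q!$, the posterior can be taken invariant under label permutations, at the price of replacing $2$ by $2\,q!$.
\end{theo}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
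\end{IEEEproof}

We have not optimized $c(\alpha,q)$, and for $\alpha\le1$ the two theorems leave a gap of order $(1+H)^2$. Neither affects the exponent. Let $h_b$ be the binary entropy function, and for $\delta\ge0$ put
\[
s_k(\delta)=h_b(\bar\delta)+(1-\bar\delta)\log k,\qquad\bar\delta=\min\{\delta,1/(k+1)\}.
\]

\begin{corol}\label{cor:exp}
Fix $q$, $\alpha>0$ and $h\in[0,\log q]$. Let $N\to\infty$ with $M/N\to\mu\in(0,1]$. The smallest $P_c$ among posteriors with $H_\alpha=hN$ is $e^{-N(E+o(1))}$, where
\begin{equation}\label{eq:E}
E=\min\Big\{(1-\mu)\log q,\ \beta h+\max_{1\le k<q,\ 0\le\delta\le1}\big[(1-\beta)\min\{h,s_k(\delta)\}-\mu s_k(\delta/\mu)\big]\Big\}.
\end{equation}
For $q=2$ and $h=h_b(\delta_h)$ with $\delta_h\le1/2$, this is
\[
E=\min\big\{(1-\mu)\log2,\ \max\{\beta h,\ h-\mu s_1(\delta_h/\mu)\}\big\}.
\]
\end{corol}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

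\begin{remk}\label{rem:finner}
Let $M\ge1$. Finner's inequality \cite{Finner} gives $\sum_{\Lbl}\prod_Ag_A(\Lbl_A)^w\le\prod_A(\sum g_A)^w$ for nonnegative $g_A$, where $A$ runs over the $M$-sets of items and $w=1/\binom{N-1}{M-1}$. Taking $g_A$ to be the maximum of $f$ over the labels outside $A$ yields $P_c\ge\|f\|_{N/M}$. This already implies \eqref{eq:main} when $M\ge N/\alpha$, so the new range of \eqref{eq:main} is $M<N/\alpha$. There Finner's inequality gives the exponent $(1-\mu)h$. For two classes, $E$ is strictly smaller whenever $\mu<1-\beta$ and $0<h<\log2$, because then $s_1(\delta_h/\mu)>h$.
\end{remk}

\begin{remk}
For $\alpha>1$, the upper bound $P_c\le(q^Me^{-H_\alpha})^\beta$ of \cite[Thm.~2]{JTLE} is optimal within a factor $2$ for entropies $M\log q\le H\le N\log q-\beta^{-1}\log2$. Indeed, spread mass $\lambda$ uniformly on $\Lset^M\times\{0\}^{N-M}$ and the rest uniformly on $\Lset^N$, with $\lambda$ chosen so that $H_\alpha=H$. Then $P_c\ge\lambda$, and the triangle inequality gives $e^{-\beta H}=\|f\|_\alpha\le\lambda q^{-\beta M}+q^{-\beta N}$.
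\end{remk}

\subsection{Bounds from the Ordered Posteriors}

When the numbers $f_i$ are available, Theorem~\ref{th:sets} can be used directly. For $0\le m\le M$, let $\Gamma_m$ be the largest $\Gamma$ such that $\Lbl_{(1)},\dots,\Lbl_{(\Gamma)}$ have distinct restrictions to some $m$ items.

\begin{theo}\label{th:ordered}
For $0\le m\le M$ and $\Gamma_m\le K\le q^N$,
\begin{equation}\label{eq:ordered}
P_c\ge\sum_{i=1}^{\Gamma_m}f_i+\big[\tau_{N,M-m}(K)-\Gamma_m\big]^+f_K.
\end{equation}
If $q=2$, every probability vector $f_1\ge\dots\ge f_{2^N}$ is realized by a posterior with $P_c\le(1+M\log2)\max_K\tau(K)f_K$.
\end{theo}
\begin{IEEEproof}
See Appendix~\ref{app:ordered}.
\end{IEEEproof}

\begin{remk}
The case $m=M$ of \eqref{eq:ordered} is the lower bound of \cite[Thm.~4]{JTLE}, the stronger of the two lower bounds in that paper. The case $m=0$ implies \eqref{eq:level}. For two classes, no bound based on the numbers $f_i$ improves on \eqref{eq:level} by more than the factor $1+M\log2$. This includes bounds that use all R\'enyi entropies at once.
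\end{remk}

\section{Numerical Results}

We evaluate the bounds for two classes. Table~\ref{tab} concerns a posterior that is uniform on an arbitrary set of $K=B_1(N,3)$ configurations. For \cite[Thm.~3]{JTLE} we list $\gamma=2M$, the most it can give under label permutation invariance. The last column is attained by the ball.

\begin{table}[h]
\centering
\caption{Lower bounds on the active learning gain $P_c/f_1$}\label{tab}
\begin{tabular}{rrr|ccc}
$N$&$K$&$M$&\cite[Thm.~3]{JTLE}&$\lceil K^{M/N}\rceil$ \cite{LW,Finner}&Theorem~\ref{th:sets}\\\hline
15&576&3&6&4&8\\
15&576&7&14&20&64\\
15&576&11&22&106&232\\
100&166751&30&60&37&4526
\end{tabular}
\end{table}

Next suppose that only $H_2$ is known. Let $H_2=r\log N$ for a fixed integer $r\ge2$, and let $M=\lfloor N^{1/3}\rfloor$. By \eqref{eq:intro}, the worst-case $P_c$ is $\Theta(N^{-2r/3})$. The guarantees from \cite{JTLE} and from Remark~\ref{rem:finner} are $O(N^{1/3-r})$ and $O(N^{-r})$.

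Finally, let $H_2=Nh_b(0.1)$ and $M=N/5$. In bits per item, the worst-case exponent is bounded by $0.469$ using \cite{JTLE} and by $0.375$ using Remark~\ref{rem:finner}. By Corollary~\ref{cor:exp} its true value is $0.269$, an improvement on \cite{JTLE} of one full bit per query.

\appendices

\section{Proof of Theorem~\ref{th:sets}}\label{app:sets}

\subsection{Part (a)}

Fix $1\le k<q$. Set $B_k(n,d)=0$ for negative integers $d$, and extend $B_k(n,\cdot)$ to the real line by linear interpolation. For $n\ge1$ and real $d$,
\begin{equation}\label{eq:pascal}
B_k(n,d)=kB_k(n-1,d)+B_k(n-1,d-1).
\end{equation}
For $0\le m\le n$, define $\phi_{n,m}$ on $[0,(k+1)^n]$ by $\phi_{n,m}(B_k(n,d))=B_k(m,d)$, and let it be constant thereafter. It is piecewise linear and vanishes at $0$. Its successive slopes are $k^{m-n}\binom mi/\binom ni$ for $i=0,\dots,n$, and these are nonincreasing. Hence $\phi_{n,m}$ is concave and nondecreasing.

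For $1\le m<n$ and reals $K_0,\dots,K_{q-1}\ge0$, we claim that
\begin{equation}\label{eq:phi}
\phi_{n,m}\Big(\sum_aK_a\Big)\le\max\Big\{\max_a\phi_{n-1,m}(K_a),\ \sum_a\phi_{n-1,m-1}(K_a)\Big\}.
\end{equation}
After decreasing the $K_a$ if necessary, we may write $\sum_aK_a=B_k(n,d)$. The left side is then $B_k(m,d)$. Let $Z=B_k(n-1,d)$ and $Z'=B_k(n-1,d-1)\le Z$. If some $K_a\ge Z$, the first term on the right is at least $B_k(m,d)$. Otherwise, by \eqref{eq:pascal}, $(K_a)$ is majorized by $(Z,\dots,Z,Z',0,\dots,0)$ with $k$ copies of $Z$. By concavity, the second term is then at least $kB_k(m-1,d)+B_k(m-1,d-1)=B_k(m,d)$. This proves \eqref{eq:phi}.

\begin{lem}\label{lem:lift}
Let $j\ge0$ be an integer, $\lambda>0$ and $0<c\le1$. Suppose that $T_j(S)\ge ck^j\min\{|S|k^{-n},\lambda\}$ for all $n\ge j$ and $S\subseteq\Lset^n$. Then, for all $j\le m\le n$ and $S\subseteq\Lset^n$,
\[
T_m(S)\ge c\lambda k^j\,\phi_{n-j,m-j}\big(|S|/(\lambda k^j)\big).
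\]
\end{lem}
\begin{IEEEproof}
The case $m=j$ is the hypothesis. The case $m=n$ holds because $\phi_{n-j,n-j}(K)\le K$. For $j<m<n$, use induction on $n$, combining \eqref{eq:split} with \eqref{eq:phi} for $K_a=|S_a|/(\lambda k^j)$.
\end{IEEEproof}

The hypothesis is trivial for $j=0$ and $c=\lambda=1$. Therefore
\begin{equation}\label{eq:ball}
T_m(S)\ge\phi_{n,m}(|S|),
\end{equation}
which is the lower bound in (a). Conversely, every policy maps $\mathcal B_k(N,d)$ into $\mathcal B_k(M,d)$.

\subsection{Part (b)}

For $n\ge1$ and $0\le K\le2^n$, let $\partial_nK$ and $\omega_nK$ count the words of $I_n(K)$ ending in $0$ and in $1$, respectively. Both are nondecreasing in $K$ and at most $2^{n-1}$, and their sum is $K$. Words with a given last symbol appear in the simplicial order of their prefixes. Hence the number of words of $I_n(K)$ vanishing after position $m$ is $\partial_{n,m}K=\partial_{m+1}\cdots\partial_nK$.

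For $0\le t\le2^{n-1}$, let $g_n(t)$ be the largest $K\le2^n$ with $\partial_nK\le t$. We first show that
\begin{equation}\label{eq:g}
g_n(t)=t+g_{n-1}(\omega_{n-1}t)\qquad(n\ge2).
\end{equation}
For $t=2^{n-1}$ both sides equal $2^n$, so let $t<2^{n-1}$. Write $v\in\{0,1\}^{n-1}$ as $z1^r$ with $r=r(v)$ maximal. The words $z1^r0,\ z1^{r-1}01,\ \dots,\ z01^r$ are consecutive in the simplicial order, and only the first ends in $0$. These blocks partition $\{0,1\}^n\setminus\{1^n\}$. Thus $g_n(t)=\sum_{v\in I_{n-1}(t)}(1+r(v))$. Since $r(v'0)=0$, $r(v'1)=1+r(v')$ and $\omega_{n-1}t<2^{n-2}$, the same formula for $n-1$ gives \eqref{eq:g}.

Each $g_n$ is superadditive on its domain. This is trivial for $n=1$. If $g_{n-1}$ is superadditive, then $\partial_{n-1}$ is subadditive, so $\omega_{n-1}$ is superadditive, and so is $g_n$ by \eqref{eq:g}.

The next lemma allows any number of terms. Inequalities of this type with two terms go back to \cite{EW,AC}.

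\begin{lem}\label{lem:num}
Let $n\ge2$ and $0\le t\le2^{n-1}$. If finitely many integers $0\le K_a\le t$ satisfy $\sum_a\partial_{n-1}K_a\le t$, then $\sum_aK_a\le g_n(t)$.
\end{lem}
\begin{IEEEproof}
We use induction on $n$. For $n=2$, at most $t$ terms are nonzero, so $\sum_aK_a\le t^2=g_2(t)$. Let $n\ge3$; we may assume $t\ge1$. Put $t_a=\partial_{n-1}K_a\le\partial_{n-1}t$. By adding terms equal to $1$, we may assume that $\sum_at_a=t$.

Suppose that some $t_a$ equals $\partial_{n-1}t$. The other $t_b$ then sum to $\omega_{n-1}t$. Using $K_a\le t$, $K_b\le g_{n-1}(t_b)$ and superadditivity, we bound the total by $t+g_{n-1}(\omega_{n-1}t)=g_n(t)$.

Otherwise every $t_a$ is at most $t'=\partial_{n-1}t-1$, while $\sum_at_a=t>g_{n-1}(t')$. The induction hypothesis forces $\sum_a\partial_{n-2}t_a\ge\partial_{n-1}t$, that is,
\[
\sum_a\omega_{n-2}t_a\le\omega_{n-1}t.
\]
Let $K_a'=K_a-t_a=\omega_{n-1}K_a\le\omega_{n-1}t$. From $K_a\le g_{n-1}(t_a)$ and \eqref{eq:g} we get $K'_a\le g_{n-2}(\omega_{n-2}t_a)$, so $\partial_{n-2}K'_a\le\omega_{n-2}t_a$. The induction hypothesis therefore applies to the $K'_a$ and gives $\sum_aK'_a\le g_{n-1}(\omega_{n-1}t)$. Adding $t$ finishes the proof.
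\end{IEEEproof}

Now let $1\le m<n$, $K\le2^n$, $K_a\le2^{n-1}$ and $\sum_aK_a\ge K$. We claim that
\begin{equation}\label{eq:Q}
\partial_{n,m}K\le\max\Big\{\max_a\partial_{n-1,m}K_a,\ \sum_a\partial_{n-1,m-1}K_a\Big\}.
\end{equation}
If some $K_a\ge\partial_nK$, the first term suffices. Otherwise Lemma~\ref{lem:num} with $t=\partial_nK-1$ gives $\sum_a\partial_{n-1}K_a\ge\partial_nK$. This proves \eqref{eq:Q} if $m=n-1$. If $m<n-1$, apply \eqref{eq:Q} inductively to $\partial_nK$ and the numbers $\partial_{n-1}K_a$.

We deduce by induction on $n$ that $T_m(S)\ge\partial_{n,m}K$ whenever $S\subseteq\Lset^n$ and $K\le\min\{|S|,2^n\}$. The cases $m=0$ and $m=n$ are trivial. If some $|S_a|\ge2^{n-1}$, then $T_m(S)\ge T_m(S_a)\ge2^m$. Otherwise combine \eqref{eq:split} with \eqref{eq:Q} for $K_a=|S_a|$.

For the converse, call a set $F$ of binary words \emph{shifted} if it is closed under changing a $1$ to $0$ and under moving a $1$ to an earlier position holding $0$. The set $I_N(K)$ is shifted. We show by induction on $m$ that $T_m(F)$ is at most the number of words of $F$ supported in $\{1,\dots,m\}$. This is clear for $m=0$. Suppose the first query is item $i$. Both sections of $F$ at $i$ are shifted. Hence the policy yields at most as many answer sequences as $F$ has words supported in $J$, where $J$ consists of $i$ and the first $m-1$ other positions. The increasing bijection $J\to\{1,\dots,m\}$ maps these words injectively to words of $F$ supported in $\{1,\dots,m\}$.

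\subsection{Part (c)}

We need a stronger input for Lemma~\ref{lem:lift}. For $k=1$, the following statement is Bondy's theorem \cite{Bondy} up to the constant.

\begin{lem}\label{lem:bondy}
There is $c_0\in(0,1]$, depending only on $q$, such that $T_m(S)\ge c_0k^m\min\{|S|k^{-n},m+1\}$ for all $1\le k<q$, $0\le m\le n$ and $S\subseteq\Lset^n$.
\end{lem}
\begin{IEEEproof}
Write $x=|S|k^{-n}$ and $y_m(S)=T_m(S)k^{-m}$. The first two linear pieces of \eqref{eq:ball} give
\begin{align}
y_m(S)&\ge x&&\text{if }x\le1,\label{eq:F0}\\
y_m(S)&\ge1+\tfrac mn\min\{x-1,\tfrac nk\}&&\text{if }x\ge1,\ n\ge1.\label{eq:F1}
\end{align}
We next find $b=b(q)\in(0,1/6]$ such that
\begin{equation}\label{eq:F2}
y_m(S)\ge2b\qquad\text{if }n\ge2m\text{ and }x\ge\frac1{q(n+2)^2}.
\end{equation}
If $k=1$ or $m=0$, then $y_m(S)\ge1$ because $S$ is nonempty. Otherwise apply \eqref{eq:ball} with $k-1$ in place of $k$, and let $d=\lfloor3n/(4k)\rfloor$. Concavity gives
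\[
y_m(S)\ge\Pr[\mathrm{Bin}(m,\tfrac1k)\le d]\,\min\Big\{1,\frac x{\Pr[\mathrm{Bin}(n,\frac1k)\le d]}\Big\}\ge\tfrac13\min\{1,xe^{n/(32q)}\}.
\]
The last step uses Markov's inequality for the first probability and the Chernoff bound for the second. Since $\inf_ne^{n/(32q)}/(n+2)^2>0$, this proves \eqref{eq:F2}.

Let $c=b/q$, $\epsilon_n=(n+1)^{-2}$ and $\eta_n=\prod_{i=1}^n(1-\epsilon_i)\ge1/2$. We prove by induction on $n$ that
\begin{equation}\label{eq:ind}
y_m(S)\ge b+c\min\{\eta_nx,m\}\qquad\text{if }x\ge1.
\end{equation}
Together with \eqref{eq:F0}, this gives the lemma with $c_0=c/2$.

The case $m=0$ is trivial. If $1\le m\le n\le2m$, then \eqref{eq:F1} gives $y_m(S)\ge\frac12+\frac1q\min\{x,m\}$, which suffices. So let $n>2m\ge2$. Put $x_a=|S_a|k^{1-n}$, so that $\sum_ax_a=kx$. For $m'\in\{m-1,m\}$,
\begin{equation}\label{eq:child}
y_{m'}(S_a)\ge b\,\mathbf 1\{x_a\ge\epsilon_n/q\}+c\min\{\eta_{n-1}x_a,m'\}.
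\end{equation}
This follows from the induction hypothesis if $x_a\ge1$, from \eqref{eq:F2} if $\epsilon_n/q\le x_a<1$, and from \eqref{eq:F0} otherwise.

If some $x_a\ge(1-\epsilon_n)x$, then \eqref{eq:ind} follows from \eqref{eq:child} and $y_m(S)\ge y_m(S_a)$. Otherwise, the $x_a$ other than the $k$ largest sum to more than $k\epsilon_nx\ge\epsilon_n$. Hence at least $k+1$ of the $x_a$ are at least $\epsilon_n/q$. Moreover, $x_a\le x$ implies
\[
\min\{\eta_{n-1}x_a,m-1\}\ge\frac{x_a}x\min\{\eta_{n-1}x,m-1\}.
\]
By \eqref{eq:split} and \eqref{eq:child},
\[
y_m(S)\ge\frac1k\sum_ay_{m-1}(S_a)\ge b+\frac bk+c\min\{\eta_nx,m-1\}.
\]
Since $b/k\ge c$, this proves \eqref{eq:ind}.
\end{IEEEproof}

To prove (c), let
\[
\theta=\min\Big\{\frac K{B_k(N,d)},\frac{B_k(M,d+1)}{B_k(M,d)}\Big\},\qquad j=\Big\lfloor\frac{\theta-1}2\Big\rfloor,\qquad\lambda=j+1.
\]
We have $1\le\theta\le1+M/(d+1)$, so $j\le M/(2d+2)$ and $\theta/3\le\lambda\le\theta$. In particular $K\ge\lambda B_k(N,d)\ge\lambda k^jB_k(N-j,d)$. Lemmas~\ref{lem:lift} and~\ref{lem:bondy} give
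\[
\tau(K)\ge c_0\lambda k^jB_k(M-j,d).
\]
For $i\le\min\{d,M\}$, a union bound shows that a random $i$-subset of an $M$-set avoids $j$ given elements with probability at least $1/2$. Thus $\binom{M-j}i\ge\frac12\binom Mi$, and $k^jB_k(M-j,d)\ge\frac12B_k(M,d)$. We conclude that $\tau(K)\ge(c_0/6)\,\theta B_k(M,d)$, which is (c).

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

For reals $\alpha\ge1$ and $X\ge1$, put
\[
A_\alpha(X)=\max_{1\le k<q,\ 0\le d\le N}\frac{\min\{X,B_k(N,d)\}}{B_k(M,d)^\alpha}.
\]
Then $A_\alpha(X)\ge1$, and $A_\alpha(tX)\le tA_\alpha(X)$ for $t\ge1$. The following lemma allows us to sum \eqref{eq:level} over all levels without a logarithmic loss.

\begin{lem}\label{lem:sum}
For $\alpha>1$ there is $C=C(\alpha,q)$ such that $\sum_{K\le X}\tau(K)^{-\alpha}\le CA_\alpha(X)$ for all $1\le X\le q^N$.
\end{lem}
\begin{IEEEproof}
Write $A=A_\alpha(X)$. The term $K=1$ equals $1\le A$. It suffices to fix $k<q$ with $k^N<X$ and bound the sum over $k^N<K\le\min\{X,(k+1)^N\}$.

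Let $d^*=\lfloor M/(k+1)\rfloor$. A binomial variable is at most the ceiling of its mean with probability at least $1/2$ \cite{KB}. Hence $B_k(M,d^*+1)\ge\frac12(k+1)^M$. By Theorem~\ref{th:sets}(a), the terms with $K>B_k(N,d^*+1)$ contribute at most
\[
2^\alpha\min\{X,(k+1)^N\}(k+1)^{-\alpha M}\le2^\alpha A.
\]

Let $D$ be the largest $d\le d^*$ with $B_k(N,d)\le X$, and put $a_d=B_k(N,d)/B_k(M,d)^\alpha$. Every remaining $K$ satisfies $B_k(N,d)<K\le B_k(N,d+1)$ for some $d\le D$. By Theorem~\ref{th:sets}(c) and $\sum_{K>B}K^{-\alpha}\le B^{1-\alpha}/(\alpha-1)$, the terms belonging to a given $d$ contribute at most
\[
c_q^{-\alpha}\Big[\frac{a_d}{\alpha-1}+\frac{\min\{X,B_k(N,d+1)\}}{B_k(M,d+1)^\alpha}\Big].
\]
The last fraction equals $a_{d+1}$ if $d<D$, and is at most $A$ if $d=D$. It remains to bound $\sum_{d\le D}a_d$ by a constant multiple of $A$. We know that $a_0,a_D\le A$, and we may assume $D\ge1$.

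For $0\le d\le D$, let $\theta=d/D$ and $v=d(D-d)/D$. For $n\in\{M,N\}$, write $B_k(n,d)=\binom ndk^{n-d}\sigma_n(d)$. Then $\sigma_n(0)=1$ and
\[
\sigma_n(d+1)=1+\frac{k(d+1)}{n-d}\,\sigma_n(d).
\]
For $d<D$ the fraction increases with $d$, and it is at most $1$ because $(k+1)D\le M$. Hence $\sigma_n$ is nondecreasing on $\{0,\dots,D\}$, with increments at most $1$. Bernoulli's inequality gives
\begin{equation}\label{eq:sigma}
\frac{\sigma_n(d)}{\sigma_n(D)^\theta}\le(1+d)^{1-\theta}\le1+v,\qquad
\frac{\sigma_n(D)^\theta}{\sigma_n(d)}\le(1+D-d)^\theta\le1+v.
\end{equation}
Define $w_d$ by $a_d=w_d\,\sigma_N(d)\,\sigma_M(d)^{-\alpha}$. For $d<D$,
\[
\frac{w_{d+1}}{w_d}=\frac{N-d}{M-d}\Big(\frac{k(d+1)}{M-d}\Big)^{\alpha-1}.
\]
For $1\le d<D$, the second difference of $\log w_d$ is therefore at least $(\alpha-1)\log(1+1/d)\ge(\alpha-1)/D$. So $\log w_d+(\alpha-1)v/2$ is convex in $d$, and $w_d\le w_0^{1-\theta}w_D^\theta e^{-(\alpha-1)v/2}$. Combining this with \eqref{eq:sigma},
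\[
a_d\le a_0^{1-\theta}a_D^\theta\,(1+v)^{1+\alpha}e^{-(\alpha-1)v/2}.
\]
With $u=\min\{d,D-d\}$ we have $u/2\le v\le u$. Hence
\[
\sum_{d\le D}a_d\le2A\sum_{u\ge0}(1+u)^{1+\alpha}e^{-(\alpha-1)u/4},
\]
and the series converges.
\end{IEEEproof}

\textbf{Case 1 ($\alpha>1$):} By \eqref{eq:level},
\[
e^{(1-\alpha)H}\le\sum_if_i^\alpha\le P_c^\alpha\sum_{K\le X}\tau(K)^{-\alpha}+\sum_{i>X}f_i^\alpha.
\]
The last sum is empty if $X=q^N$. Otherwise it is at most $(X+1)^{1-\alpha}$, since $f_i\le1/i$ and $\sum_if_i=1$. This proves \eqref{eq:explicit}. Take $X=\min\{\lfloor2e^H\rfloor,q^N\}$. Lemma~\ref{lem:sum} gives
\[
P_c^\alpha\ge\frac{(1-2^{1-\alpha})\,e^{(1-\alpha)H}}{2CA_\alpha(e^H)}=\frac{1-2^{1-\alpha}}{2C}\,\Psi_\alpha(H)^\alpha,
\]
which is \eqref{eq:main}.

\textbf{Case 2 ($\alpha\le1$):} Here $\Psi_\alpha(H)=1/A_1(e^H)$ and $H_1\le H_\alpha\le H$. Let $X=\min\{e^{H+1},q^N\}$. Every integer $2\le K\le X$ satisfies $B_k(N,d)<K\le B_k(N,d+1)$ for some $k$ and $d<N$. Theorem~\ref{th:sets}(c) then gives $K/\tau(K)\le A_1(X)/c_q$, and this also holds for $K=1$. As in \cite{Wyner}, $f_i\le1/i$ implies $\sum_if_i\log i\le H$. By Markov's inequality and \eqref{eq:level},
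\[
\frac1{H+1}\le\sum_{K\le X}f_K\le\frac{P_cA_1(X)}{c_q}\sum_{K\le X}\frac1K\le\frac{e(H+2)P_c}{c_q\Psi_\alpha(H)}.
\]

\section{Proofs of Theorem~\ref{th:upper} and Corollary~\ref{cor:exp}}\label{app:upper}

Let $(k,d)$ attain the minimum in \eqref{eq:Psi}. Choose $S\subseteq\mathcal B_k(N,d)$ of size $K=\min\{\lfloor e^H\rfloor,B_k(N,d)\}$. Let $U_S$ and $U$ be the uniform distributions on $S$ and $\Lset^N$, and set
\[
f=\lambda U_S+(1-\lambda)U,\qquad\lambda=(Ke^{-H})^\beta\le1.
\]
If $\alpha\le1$, then $f=U_S$ and $H_\alpha=\log K\le H$. If $\alpha>1$, then $\|f\|_\alpha\ge\lambda K^{-\beta}=e^{-\beta H}$, so again $H_\alpha\le H$. Since $T_M(S)\le B_k(M,d)$ and $\lfloor e^H\rfloor\ge e^H/2$, subadditivity gives
\[
V_M(f)\le\frac{\lambda B_k(M,d)}K+q^{M-N}\le2\Psi_\alpha(H)+q^{M-N}.
\]
By convexity, this bound holds along the segment from $f$ to $U$. The entropy varies continuously on that segment and ends at $N\log q$, so it takes the value $H$.

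For the invariant version, construct $f$ for $H'=H-\log q!$, and note that $\Psi_\alpha(H')\le q!\,\Psi_\alpha(H)$. Average $f$ over all label permutations. This does not increase $V_M$. The average is the law of a function of two independent variables, namely a sample from $f$ and a uniform permutation. Its entropy is therefore at most $H'+\log q!=H$. Mixing with $U$ as before proves Theorem~\ref{th:upper}.

Formula \eqref{eq:E} follows from Theorems~\ref{th:lower} and~\ref{th:upper}, the bound $P_c\ge q^{M-N}$, and the standard estimate $\log B_k(n,d)=ns_k(d/n)+O(\log(n+1))$, which is uniform in $d\ge0$.

For $q=2$, the bracket in \eqref{eq:E} is nonincreasing for $\delta\ge\delta_h$. On $[0,\delta_h]$ it equals $G(\delta)=(1-\beta)h_b(\delta)-\mu s_1(\delta/\mu)$. The function $G$ is nondecreasing on $[\mu/2,1/2]$, and on $(0,\mu/2)$,
\[
G''(\delta)=\frac1{\delta(1-\delta/\mu)}-\frac{1-\beta}{\delta(1-\delta)}\ge0.
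\]
The maximum is thus attained at $0$ or at $\delta_h$, which gives the formula for two classes.

\section{Proof of Theorem~\ref{th:ordered}}\label{app:ordered}

Let $S=\{\Lbl_{(1)},\dots,\Lbl_{(K)}\}$. First query $m$ items that separate the first $\Gamma_m$ configurations. Then run a policy attaining $T_{M-m}(S)$, reusing known answers and spending any leftover queries arbitrarily. In the sum \eqref{eq:V}, $\Gamma_m$ distinct answer sequences contribute at least $f_1,\dots,f_{\Gamma_m}$. Counting these, at least $\tau_{N,M-m}(K)$ answer sequences arise from $S$, and each contributes at least $f_K$. This proves \eqref{eq:ordered}.

For $q=2$, give mass $f_i$ to the $i$-th word of the simplicial order. Then $f=\sum_K(f_K-f_{K+1})\mathbf 1_{I_N(K)}$, with $f_{2^N+1}=0$. The proof of Theorem~\ref{th:sets}(b) shows that $T_M(I_N(K))=\tau(K)$. By subadditivity and summation by parts,
\[
P_c\le\sum_K\big(\tau(K)-\tau(K-1)\big)f_K\le\Big(\max_K\tau(K)f_K\Big)\sum_{t=1}^{2^M}\frac1t.
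\]
The last step holds because $\tau$ rises from $0$ to $2^M$ in steps of $0$ or $1$. The harmonic sum is at most $1+M\log2$.

\end{document}
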